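# Biased Synthetic Labels Can Square the Conditional-Coverage Error: A Minimax Law for Labeler Quality and Quantity

Claude

*Autonomous unpublished manuscript*

## Abstract

A labeler that sees only the input produces labels that are conditionally independent of the trusted outcome. In a correctly specified model, prediction-powered quantile learning gains nothing from such labels to first order. We determine their minimax value for conditional coverage, without smoothness or density bounds. A learner has $n$ trusted labels, $N$ queries to the labeler, and $M$ candidate score thresholds, the best of which has mean squared conditional-coverage error (MSCE) at most $A$. Put $\varepsilon^2=A+\log(2M)/n$. Without the labeler, the minimax MSCE has order $\varepsilon$. Suppose that, at every input, two concave moduli $\varphi_+,\varphi_-$ bound synthetic probabilities by true ones and conversely, each allowing at least a factor of two. With enough queries, the minimax MSCE then has order $\varepsilon\,\varphi_-(\varphi_+(\varepsilon))$. We find the rate for every $N$ up to logarithmic factors, and one rule attains it without knowing $A$ or the moduli. A biased labeler with a bounded likelihood ratio therefore turns $\varepsilon$ into $\varepsilon^2$. When $A$ dominates, no number of additional i.i.d. true labels can do this. We also give a conformal step with exact marginal validity that keeps the gain by querying the labeler at test time, and show that the full gain in expected MSCE requires such queries.

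## 1 Introduction

A prediction set is most useful when its stated coverage holds for the input at hand. Conformal prediction guarantees coverage on average over inputs (Vovk et al., 2005), and no informative method can guarantee it at every input without assumptions (Vovk, 2012; Barber et al., 2021). A common compromise is to learn an input-dependent threshold for a nonconformity score, conformalize it, and judge the result by its mean squared conditional-coverage error, or MSCE (Kiyani et al., 2024; Plassier et al., 2025).

Learning the threshold takes trusted labels, which are often scarce. Chen and Li (2026) supplement them with synthetic labels through a prediction-powered pinball loss and report large gains. Their theory offers little, however, for a labeler that sees only the input. Under correct specification, they prove that their estimator gains nothing from it to first order. Under misspecification, the labels can reduce fluctuations around the pinball minimizer, but they do not move that target.

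This leaves three questions. Can such a labeler improve conditional coverage by more than a constant factor? Which of its properties matters? How many of its labels are needed? We answer all three in the minimax sense, for a finite library of candidate thresholds.

The answers rest on a limitation of trusted data. With one outcome per input, we can estimate the average difference in coverage between two thresholds. We cannot in general tell whether that difference is spread thinly over all inputs or concentrated on a few, although MSCE treats these cases very differently. A second, independent label at the same input reveals the concentration, even if that label is biased. The useful role of the synthetic label is that of an *instrument*: it decides how much weight each trusted observation receives.

**Contributions.** Let $\varepsilon^2$ be the library's approximation error plus its logarithmic size divided by $n$. All results concern conditionally independent synthetic labels.

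- We describe a labeler by two concave moduli that allow bias of at least a factor of two. For every such pair and every query budget, we determine the minimax MSCE up to logarithmic factors, and up to constants for large budgets. The lower bound covers adaptive queries and arbitrary output thresholds. The upper bound is attained by a single rule.
- We characterize the classes of labelers that improve on the trusted-only rate $\varepsilon$: both moduli must vanish at zero. A bounded likelihood ratio gives $\varepsilon^2$ with enough queries, and such biased labels can be worth more than the same number of i.i.d. true labels.
- We construct a marginally valid final calibration that preserves the gain, given enough synthetic labels at the calibration and test inputs. Its dependence on the number of test-time labels is optimal up to a logarithmic factor for libraries of fixed size.

### 1.1 Related Works

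**Conditional coverage and quantile learning.** Kiyani et al. (2024) and Plassier et al. (2025) bound coverage error by excess pinball risk under a density upper bound. Fast pinball rates rely on conditions that keep mass near the quantile (Steinwart and Christmann, 2011). Chen and Li (2025) observe that MSCE is locally a density-weighted pinball risk, and estimate the weights under two-sided density bounds and smoothness. Min et al. (2026a) select scores through conditional moment restrictions. Our weights play the role of density weights, but they are counts of synthetic labels and need not be consistent for anything.

**Synthetic labels and generative models.** Prediction-powered inference uses predictions as control variates (Angelopoulos et al., 2023). Su et al. (2026) prove minimax gains in mean regression from pseudo-labels that carry information beyond the input. Bashari et al. (2025) use synthetic scores for marginal calibration, and Min et al. (2026b) combine auxiliary data with kernel localization and an estimated density ratio. Other methods transform the score by a fitted conditional law or rank it among generated samples (Chernozhukov et al., 2021; Dheur et al., 2025; Laplante, 2026; Tian and Shen, 2026). Their conditional guarantees require the fitted law to approach the truth. Our bounds can vanish while the labeler's bias stays fixed, provided the library contains a good threshold.

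One case of our upper bound is foreseeable from this literature. If the labeler's law is known and has a bounded likelihood ratio, transforming by it gives two-sided density bounds and hence fast pinball rates. We add the law for general moduli, the query complexity, adaptation to an unknown labeler, and the lower bounds.

**Techniques.** Weighting a moment condition by an instrument is classical (Chamberlain, 1987). Our selection rule follows the pairwise-testing approach of Devroye and Lugosi (2001) and Baraud et al. (2017). The moduli quantify Le Cam's contiguity and resemble the trade-off functions of Dong et al. (2022). The calibration step is an instance of nested conformal prediction (Gupta et al., 2022). The lower bounds combine Assouad's method (Tsybakov, 2009) with rapidly varying nuisance functions, in the spirit of Robins and Ritov (1997).

## 2 Preliminaries and Problem Setting

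**Thresholds and conditional coverage.** Fix a level $\tau\in(0,1)$ and a score $S(x,y)$. Let $P$ be the law of $(X,S)$, where $S=S(X,Y)$. The conditional law $F_x$ of $S$ is assumed atomless. We write $F_x(t)$ for its CDF and $F_x(I)$ for the mass of an interval. A threshold $q$ gives the set $\{y:S(x,y)\le q(x)\}$, with
$$e_q(x)=F_x(q(x))-\tau,\qquad \operatorname{MSCE}(q)=\mathbb E\,e_q(X)^2 .$$
The *risk* of a procedure that outputs the threshold $\hat t$ at a fresh input $X$ is $\mathbb E\{F_X(\hat t)-\tau\}^2$. The square is taken before averaging over data and randomization, so choosing at random between empty and full sets does not help.

**The library.** We are given a fixed library $\mathcal Q$ of at most $M$ real-valued thresholds, where $M\ge2$, and $n$ i.i.d. trusted pairs $(X_i,S_i)$. The candidates might, for example, have been fitted on separate data. We assume $\min_{q\in\mathcal Q}\operatorname{MSCE}(q)\le A$ and set
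$$d=\log(2M),\qquad \varepsilon=\sqrt{A+d/n},\qquad L=1+\lceil\log_2n\rceil .$$
Throughout, $\varepsilon\le1$. Appendix A reduces VC classes to this setting.

**Synthetic-supervision setting.** A query at $x$ returns the score $S^\dagger$ of a synthetic outcome. It is drawn from an unknown law $G_x$, independently of everything else given $x$. The learner may make $N$ queries, with repetition allowed.

**Definition 2.1 (Moduli of a labeler).** A *modulus* is a concave nondecreasing function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(u)\ge\min(2u,1)$. The pair $(P,G)$ has moduli $(\varphi_+,\varphi_-)$ if, for almost every $x$ and every interval $I$,
$$G_x(I)\le\varphi_+\{F_x(I)\},\qquad F_x(I)\le\varphi_-\{G_x(I)\}.\tag{1}$$

The first inequality limits how much the labeler exaggerates a rare event. The second limits how much it overlooks a common one. Every labeler satisfies (1) with $\varphi_\pm\equiv1$. The factor two in the definition means that the labeler is never certified to be nearly exact. If (1) holds for all events in the outcome space, it holds for every score.

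Below, $C$ and $c$ denote positive constants that depend at most on $\tau$.

## 3 Methodology and Theory

**Roadmap.** Section 3.1 defines the selection rule, and Section 3.2 states the minimax law. Section 3.3 derives its consequences for choosing a labeler and a budget. Section 3.4 adds marginal validity. Extensions are in Appendix A and proofs are in Appendix B.

### 3.1 Synthetic labels as instruments

For two thresholds $q,q'$, call $I(x)=(\min\{q(x),q'(x)\},\max\{q(x),q'(x)\}]$ their *gap*, and put $\sigma(x)=\operatorname{sgn}\{q(x)-q'(x)\}$. The true and synthetic masses of the gap are
$$\Delta(x)=F_x(I(x))=|e_q(x)-e_{q'}(x)|,\qquad w(x)=G_x(I(x)).$$
MSCE depends on $\mathbb E\Delta^2$, whereas a trusted score lands in the gap with probability $\mathbb E\Delta$. A trusted and a synthetic score both land there with probability $\mathbb E[w\Delta]$. This is a second-order quantity, and (1) relates it to $\mathbb E\Delta^2$.

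The rule has three steps.

1. **Query.** For each design $s=0,\dots,L-1$, put
$$n_s=\lceil n/2^s\rceil,\qquad k_s=\lfloor N/(Ln_s)\rfloor,\qquad \eta_s=\sqrt{(d+2s)/n_s}.$$
Query the labeler $k_s$ times at each of $X_1,\dots,X_{n_s}$. This uses at most $N$ queries in total.

2. **Weight.** For a pair $q,q'$ and a design $s$, let $K_i$ count that design's synthetic scores at $X_i$ that fall in $I(X_i)$. Set
$$W_i=(K_i-L-1)_+/k_s,$$
with $W_i=0$ if $k_s=0$. Add one unweighted design, denoted $*$, with $W_i=1$, $n_*=n$ and $\eta_*=\eta_0$.

3. **Select.** With $\chi_q(x,s)=\mathbf 1\{s\le q(x)\}-\tau$, compute
$$T_s(q,q')=\frac1{n_s}\sum_{i\le n_s}W_i\,\sigma(X_i)\,(\chi_q+\chi_{q'})(X_i,S_i),\qquad V_s(q,q')^2=\frac1{n_s}\sum_{i\le n_s}W_i^2+\eta_s^2 .$$
Maximizing over all designs, including $*$, return
$$\hat q\in\arg\min_{q\in\mathcal Q}\mathcal T(q),\qquad \mathcal T(q)=\max_{s,\;q'\in\mathcal Q}\left\{\frac{T_s(q,q')}{V_s(q,q')}-16\eta_s\right\}.\tag{2}$$

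A large $T_s(q,q')$ is evidence against $q$. Only trusted scores enter the coverage residuals $\chi$, so the labeler's bias affects the weights alone. The unweighted design protects against a useless labeler. The selected threshold can be evaluated without further queries.

### 3.2 How much can synthetic labels help?

Let $b_N$ be the smallest $b\in[\varepsilon,1]$ with $N\varepsilon\,b\,\varphi_+(b)\ge d$, and set $b_N=1$ if there is none. Define
$$\mathsf r(N)=\varepsilon\,\varphi_-\{\varphi_+(b_N)\}.\tag{3}$$

**Theorem 3.1 (Adaptive upper bound).** In the setting of Section 2, if $(P,G)$ has moduli $(\varphi_+,\varphi_-)$, then rule (2) satisfies
$$\mathbb E\operatorname{MSCE}(\hat q)\le C\,\mathsf r(N/L^3).$$
In particular, its risk is at most $C\varepsilon$ for every labeler.

The rule uses neither $A$ nor the moduli, so the bound holds for the best description of the labeler. The next result shows that knowing them would not help.

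**Theorem 3.2 (Matching lower bound).** Fix $n,N,M,A$ with $\varepsilon\le1$, and any two moduli. There is a library of at most $M$ thresholds on $[0,1)$ such that every procedure has risk at least
$$c\,\mathsf r(N)$$
on some pair $(P,G)$ with these moduli and with $\min_{\mathcal Q}\operatorname{MSCE}\le A$. The pair can be taken to have uniform inputs and $1$-Lipschitz conditional CDFs. The procedure may know $A$ and the moduli, place its $N$ queries adaptively at any inputs, output a threshold outside the library, and be told $G_X$ at the test input.

Since $\mathsf r(N/L^3)\le L^3\mathsf r(N)$, the two bounds always agree up to logarithmic factors. For $N=0$ both have order $\varepsilon$. Once $N\ge L^3d/\{\varepsilon^2\varphi_+(\varepsilon)\}$, they give
$$\text{minimax MSCE}\ \asymp\ \varepsilon\,\varphi_-\{\varphi_+(\varepsilon)\}.\tag{4}$$

The composition has a direct meaning. Trusted data bring the average gap to the best candidate down to $\varepsilon$. A harmless gap of mass $\varepsilon$ can appear to the labeler to have mass $\varphi_+(\varepsilon)$. A gap with that appearance can really have mass $h=\varphi_-\{\varphi_+(\varepsilon)\}$. Gaps of mass $h$ can therefore hide on a fraction $\varepsilon/h$ of the inputs, where they cost $\varepsilon h$.

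These results are compatible with the no-gain statement of Chen and Li (2026, Corollary 3.10). That statement concerns one estimator at a fixed regular distribution. Ours compare all procedures uniformly over distributions.

### 3.3 Which labelers help, and how many labels are needed?

**Corollary 3.3 (A criterion for a better rate).** Fix the moduli and let the budget be large enough for (4). The minimax MSCE is $o(\varepsilon)$ as $\varepsilon\to0$ if and only if $\varphi_+(0+)=\varphi_-(0+)=0$.

Thus the labeler must agree with the truth about which events are rare. Neither direction of (1) suffices alone, and small bias is not required. Table 1 lists some examples.

*Table 1. Large-budget rates. Each condition holds at every input. Moduli are capped at $1$ and rates at $\varepsilon$. Here $\Gamma\ge2$ and $\Phi$ is the normal CDF. Each rate is an upper bound for the named family and is minimax over all pairs with the stated moduli.*

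| Relation between labeler and truth | $\varphi_\pm(u)$ | Order of MSCE |
|---|---|---|
| Arbitrary | $1$ | $\varepsilon$ |
| Kolmogorov distance at most $\kappa$ | $2(u+\kappa)$ | $\varepsilon(\varepsilon+\kappa)$ |
| Both $\chi^2$ divergences at most $\Gamma-1$ | $\sqrt{\Gamma u}$ | $\Gamma^{3/4}\varepsilon^{5/4}$ |
| Gaussian outcomes, equal covariances, means within a fixed Mahalanobis distance $\gamma$ | $2\Phi\{\Phi^{-1}(u)+\gamma\}$ | $\varepsilon^{2-o(1)}$ |
| Likelihood ratio in $[1/\Gamma,\Gamma]$ | $\Gamma u$ | $\Gamma^2\varepsilon^2$ |

In the second row, using the labeler's own quantile guarantees MSCE of order $\kappa^2$, and ignoring the labeler gives $\varepsilon$. When $\varepsilon\ll\kappa\ll1$, the combined rate $\varepsilon\kappa$ is smaller than both.

**Corollary 3.4 (Quality against quantity).** For likelihood ratios in $[1/\Gamma,\Gamma]$ with $\Gamma\ge2$,
$$\mathsf r(N)\asymp\min\left\{\varepsilon,\ \Gamma^2\varepsilon^2+\sqrt{\Gamma^3\varepsilon d/N}\right\}.$$

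When the budget term dominates, labelers should be compared by price per query times $\Gamma^3$. For $A=0$ and fixed $\Gamma$, and ignoring logarithms, the gain begins at $N\approx\sqrt{nd}$, which is fewer synthetic labels than trusted ones. The rate is $(d/n)^{3/4}$ at $N=n$ and reaches $d/n$ at $N\approx n^{3/2}/\sqrt d$.

**Corollary 3.5 (Comparison with true labels).** If the $N$ queries are replaced by $N$ further i.i.d. trusted pairs, the minimax MSCE has order $\sqrt{A+d/(n+N)}$.

For $A=0$ and $N=n$, this is $(d/n)^{1/2}$, worse than the rate from biased labels. For $A>0$, unlimited true labels leave an error of order $\sqrt A$, while a labeler with fixed $\Gamma$ brings it to order $A$. In particular, no selector based only on i.i.d. trusted data can always come within a constant factor of the better of two candidates.

### 3.4 What does final conformalization cost?

The usual final step adds a constant to $\hat q$. That shift may change coverage greatly at a few inputs and hardly at all elsewhere, which recreates the concentration we removed. We instead measure the correction in synthetic ranks.

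At each input $x$, draw $\ell\ge0$ synthetic scores and an independent $U\sim\operatorname{Unif}[0,1)$. Put $t_0=\hat q(x)$. For $j\ge1$, let $t_j$ be the $j$th smallest draw above $t_0$, or $+\infty$ if there is none. Let $t_{-j}$ be the $j$th largest draw at or below $t_0$, or $-\infty$ if there is none. On $m$ fresh trusted pairs, compute
$$R=\min\{j\in\mathbb Z:S\le t_j\}-U .$$
Let $\hat r$ be the $k$th smallest value, where $k=\lceil(m+1)\tau\rceil$. At the test input, with its own draws, use the threshold
$$\hat t=t_{\lfloor\hat r+U\rfloor},\tag{5}$$
with $\hat t=+\infty$ if $k>m$. These queries are additional to the $N$ used for learning.

**Theorem 3.6 (Valid deployment).** For every $(P,G)$, rule (5) satisfies $\Pr(S\le\hat t)=k/(m+1)\ge\tau$. Under the conditions of Theorem 3.1 and with $m\ge n$, its risk is at most
$$C\left\{\mathsf r(N/L^3)+\varepsilon\,\varphi_-\!\left(\tfrac1{\ell+1}\right)\right\}.$$

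For a likelihood ratio in $[1/\Gamma,\Gamma]$, taking $\ell\ge1/(\Gamma\varepsilon)$ preserves the learning rate. The second term cannot be removed by querying more during training.

**Theorem 3.7 (Test-time labels are necessary).** Fix two moduli and $A\in[0,1]$. Consider a procedure with $n'\ge2$ trusted pairs in total, any finite query budget before it sees the test input, and at most $\ell$ queries afterward. Suppose its marginal coverage is at least $\tau$ for every $(P,G)$. Then, on some pair with these moduli for which the threshold $q\equiv0$ has MSCE at most $A$, its risk is at least
$$c\left\{\sqrt A+(n'\log n')^{-1/2}\right\}\varphi_-\!\left(\tfrac1{\ell+1}\right).$$

With $n'=2n$, this matches the second term of Theorem 3.6 up to a factor of order $\sqrt{d\log(2n)}$, and up to a constant when $A\ge d/n$. For $\ell=0$, exact validity costs at least $c(n'\log n')^{-1/2}$ even when the only candidate is the true quantile. The order-$1/m$ calibration cost of Chen and Li (2026, Theorem 3.7) therefore cannot hold uniformly over distributions without test-time information.

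## 4 Discussion

**Two uses of a synthetic label.** A control variate is useful to the extent that it correlates with the trusted residual. An instrument must be independent of the trusted outcome given the input. The independence that rules out a first-order gain for the first use is what makes the second possible. Example A.4 shows that the prediction-powered pinball loss can miss this gain even with a labeler whose law is exactly right.

**Implications for design.** Rule (2) spends its whole budget on repeated queries at trusted inputs. By Theorem 3.2, labeling a separate pool cannot improve the worst case by more than logarithmic factors in these classes. The labeler should also be sampled: a deterministic labeler has the trivial modulus $\varphi_+\equiv1$. Proposition A.2 gives a weaker guarantee for deterministic labelers under averaged conditions.

**Limitations.** The rates are worst-case, the constants are not optimized, and we report no experiments. The rule compares all pairs of candidates, so it is not efficient for exponentially large libraries. The lower bounds allow bias of a factor of two and do not cover labelers certified to be nearly exact. Labelers that see information about the realized outcome are outside our model. Logarithmic gaps remain in the query budget, and the gap in the calibration term grows with $d$.

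## 5 Conclusion

For a finite library and a labeler that sees only the input, the minimax conditional-coverage error is given by (3), up to logarithmic factors. Such a labeler shows where the disagreement between candidate thresholds is concentrated, which single trusted outcomes cannot do. A labeler with a bounded likelihood ratio squares the attainable error, and enough test-time queries carry this gain through an exactly valid conformal step.

## A Additional Theoretical Statements

**Proposition A.1 (Exceptional inputs).** Suppose $\varphi_+=\varphi_-$ and (1) holds only outside a set of inputs of probability $\delta$. Then rule (2) has risk at most $C\{\mathsf r(N/L^3)+\delta\}$.

**Proposition A.2 (Deterministic labelers).** Suppose each $G_x$ is a point mass. Suppose also that, for some $\Gamma\ge1$, every pair in the library satisfies $\mathbb Ew\le\Gamma\,\mathbb E\Delta$ and $\mathbb E\Delta^2\le\Gamma\,\mathbb E[w\Delta]$. Then rule (2) with $N=2L(L+1)n$ has risk at most $C(\Gamma\varepsilon)^{3/2}$. Since repeated answers coincide, one actual query per trusted input suffices.

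**Proposition A.3 (Reduction from VC classes).** Suppose the sets $\{(x,s):s\le q(x)\}$ of a threshold class have VC dimension $v\ge1$, under the usual measurability conditions, and some member has MSCE at most $A$. From $n$ additional trusted pairs one can construct a library with $d\le Cv\log(en)$. With probability at least $1-1/n$, its best member has MSCE at most $2A+Cv\log(en)/n$.

**Example A.4 (The pinball target can be poor).** Let $0<A\le1$ and $\alpha_0=\min(\tau,1-\tau)$. Let $E$ be a set of inputs of probability $1/2$, and let $\xi(x)=\pm1$ have mean zero on both $E$ and $E^c$. Put $S=a(X)(U-\tau)$, with $U$ uniform on $[0,1]$ and independent of $X$, where $a=A$ on $E$ and $a=1$ elsewhere. Take $G=F$ and
$$q_0=\alpha_0\sqrt A\,\xi\,\mathbf 1_{E^c},\qquad q_1=\tfrac12\alpha_0A\,\xi\,\mathbf 1_E .$$
Their MSCEs are $\alpha_0^2A/2$ and $\alpha_0^2/8$. Their excess pinball risks $\mathbb E[a\,e_q^2]/2$ are $\alpha_0^2A/4$ and $\alpha_0^2A/16$. At any fixed power, the prediction-powered objective converges to the pinball risk, so it eventually selects $q_1$. Both thresholds have marginal coverage $\tau$, so the additive conformal correction tends to zero. The limiting MSCE is $\alpha_0^2/8$, however small $A$ is.

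## B Technical Results and Proofs

Throughout, $\alpha_0=\min(\tau,1-\tau)$ and $c_0=\alpha_0/10$. We write $Pf$ for the mean of $f$ over a fresh input, its trusted score and its synthetic scores, with fitted objects held fixed.

### B.1 Properties of moduli

A modulus is subadditive and continuous on $(0,\infty)$, and a composition of moduli is a modulus. Concavity and monotonicity give
$$\varphi(\lambda u)\ge\lambda\varphi(u)\quad(0\le\lambda\le1),\qquad \varphi(v)\le\varphi(u)\max(1,v/u)\quad(u>0).\tag{6}$$
For $y,z\in[0,1]$,
$$y\le\tfrac32z+\tfrac14\varphi(z)\quad\Longrightarrow\quad y\le\varphi(z).\tag{7}$$
Indeed, $\frac32z\le\frac34\varphi(z)$ when $z\le1/2$, and $\varphi(z)=1$ otherwise. Finally, $b_{N/K}\le Kb_N$ for $K\ge1$, so (6) gives $\mathsf r(N/K)\le K\,\mathsf r(N)$.

### B.2 The selection inequality

Let $q_\circ$ minimize MSCE over $\mathcal Q$, and put $\varepsilon_s^2=A+\eta_s^2$. Then $\varepsilon_s\ge\varepsilon_0=\varepsilon_*=\varepsilon$.

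**Lemma B.1 (Instrumented gap bound).** For any labeler, there is a random variable $\Lambda\ge1$ with $\mathbb E\Lambda^2\le C$ such that, for the pair $(\hat q,q_\circ)$ and every design $s$,
$$P[W\Delta]\le C\Lambda\varepsilon_s\left\{(PW^2)^{1/2}+\Lambda\varepsilon_s\right\}.\tag{8}$$
In particular,
$$P\Delta\le C\Lambda\varepsilon.\tag{9}$$

*Proof.* **Concentration.** For a design $s$ and a pair $(q,q_\circ)$, write $P_s$ for the empirical mean, and define
$$\xi_1=W\sigma\chi_{q_\circ},\qquad \xi_2=W\mathbf 1\{S\in I(X)\},\qquad \xi_3=W^2,\qquad v^2=PW^2 .$$
Since $\sigma(\chi_q-\chi_{q_\circ})=\mathbf 1\{S\in I(X)\}$,
$$T_s(q,q_\circ)=-T_s(q_\circ,q)=P_s\xi_2+2P_s\xi_1.\tag{10}$$
Conditional independence gives $P\xi_2=P[W\Delta]$ and $|P\xi_1|=|P[W\sigma e_{q_\circ}]|\le v\sqrt A$.

Each $\xi_i$ lies in $[-1,1]$. By Bernstein's inequality,
$$|P_s\xi_i-P\xi_i|\le2(P\xi_i^2)^{1/2}\sqrt{t/n_s}+2t/n_s$$
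except with probability $2e^{-t}$. Let $z_s$ be the smallest $z\ge0$ for which this holds for all $q$ and $i$ with $t=d+2s+z$, reading $s=0$ for the design $*$. A union bound gives $\Pr(z_s>z)\le3e^{-2s-z}$. Put $\zeta^2=\max_sz_s/n_s$. Then
$$\mathbb E\zeta^4\le\sum_s6e^{-2s}4^s/n^2\le C/n^2 .$$
Set $\Lambda=(1+\zeta/\eta_0)^2$. Since $\eta_0^2\ge1/n$, we have $\mathbb E\Lambda^2\le C$.

Write $\rho=\eta_s+\zeta$, so that $\rho\le\Lambda\varepsilon_s$. For $i=2,3$ we have $P\xi_i^2\le P\xi_i$. Hence, for all designs and all $q$,
$$|P_s\xi_1|\le v\sqrt A+2v\rho+2\rho^2,\qquad \tfrac12P\xi_i-4\rho^2\le P_s\xi_i\le\tfrac32P\xi_i+4\rho^2\quad(i=2,3).\tag{11}$$

**The best candidate has a small criterion.** Abbreviate $V=V_s(q,q_\circ)=V_s(q_\circ,q)$. By (11), $v\le3(V+\zeta)$. Also $\rho\le V+\zeta$. Since $P_s\xi_2\ge0$, equations (10) and (11) give
$$T_s(q_\circ,q)\le(V+\zeta)(6\sqrt A+16\rho).$$
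Using $V\ge\eta_s\ge\eta_0$,
$$\frac{T_s(q_\circ,q)}V-16\eta_s\le6\sqrt A\Big(1+\frac\zeta{\eta_0}\Big)+32\zeta+\frac{16\zeta^2}{\eta_0}\le22\Lambda\varepsilon .$$
Therefore $\mathcal T(\hat q)\le\mathcal T(q_\circ)\le22\Lambda\varepsilon$.

**The selected candidate.** Now take $q=\hat q$. The last bound gives $T_s(\hat q,q_\circ)\le38\Lambda\varepsilon_sV$, and (11) gives $V^2\le\frac32v^2+5\rho^2$. On the other hand, (10) and (11) give
$$T_s(\hat q,q_\circ)\ge\tfrac12P[W\Delta]-2v\sqrt A-4v\rho-8\rho^2 .$$
Combining these proves (8). For the design $*$, it reads $P\Delta\le C\Lambda\varepsilon(1+\Lambda\varepsilon)$. Together with $P\Delta\le1$, this proves (9). ∎

### B.3 The upper bound

*Proof of Theorem 3.1.* Put $b=b_{N/L^3}$, $\omega=\varphi_+(b)$ and $h=\varphi_-(\omega)$, so that $\varepsilon\le b\le\omega\le h$. Consider the pair $(\hat q,q_\circ)$. We have $\operatorname{MSCE}(\hat q)\le2A+2P\Delta^2$ and $A\le\varepsilon h$, so it suffices to prove
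$$P\Delta^2\le C\Lambda^2\varepsilon h.\tag{12}$$
If $\omega>1/24$, this follows from (9) and $\Delta^2\le\Delta$. Assume $\omega\le1/24$. Then $b<1$, so $N\varepsilon b\omega\ge dL^3$.

**Choice of design.** Let $k^\star=L/(24\omega)\ge1$, and let $s\ge0$ be the first design with $k_s\ge k^\star$. It exists because $n_{L-1}=1$ and $N/L\ge L/\omega$.

If $s>0$, then $N/(Ln_{s-1})<2k^\star$ and $n_s\ge n_{s-1}/2$. Hence
$$k_s\le\frac N{Ln_s}<\frac L{6\omega},\qquad \eta_s^2\le\frac{2Ld}{n_s}\le\frac{dL^3}{3\omega N}\le\varepsilon b .$$
Thus $\varepsilon_s^2\le2\varepsilon b$. This inequality also holds when $s=0$.

**Moments of the weight.** Given $X$, the count $K$ is binomial with parameters $k=k_s$ and $w$. Therefore
$$\mathbb E[W\mid X]\ge w-(L+1)/k\ge w-48\omega.\tag{13}$$
Next, $(K-L-1)_+^2\le K(K-1)\mathbf 1\{K\ge L+2\}$. For $k\ge2$, the right side has mean $k(k-1)w^2\Pr\{\operatorname{Bin}(k-2,w)\ge L\}$, and for $k=1$ it is zero. It follows that
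$$\mathbb E[W^2\mid X]\le w^2\min\{1,(ekw/L)^L\}.$$

Put $\beta=1$ if $s=0$, and $\beta=2^{-L}\le\varepsilon^2$ if $s>0$. In both cases $\varepsilon_s\sqrt\beta\le\sqrt2\,\varepsilon$. Where $\Delta\le b$, condition (1) gives $w\le\omega$, so $\mathbb E[W^2\mid X]\le\omega^2\beta$. Where $\Delta>b$, (1) and (6) give $w\le\omega\Delta/b$. With $H=P[w\Delta]$, we conclude that
$$PW^2\le\omega^2\beta+\omega H/b.\tag{14}$$

**Conclusion.** Substitute (13) and (14) into (8), and use (9):
$$H\le48\omega P\Delta+C\Lambda\varepsilon_s\left\{\omega\sqrt\beta+\sqrt{\omega H/b}+\Lambda\varepsilon_s\right\}\le C\Lambda^2\varepsilon\omega+C\Lambda\sqrt{\varepsilon\omega H}.$$
Hence $H\le C\Lambda^2\varepsilon\omega$. Finally, (1) and (6) give $\Delta\le\varphi_-(w)\le h(1+w/\omega)$. Therefore
$$P\Delta^2\le h\,P\Delta+hH/\omega\le C\Lambda^2\varepsilon h,$$
which is (12). ∎

### B.4 The lower bound

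Each construction takes $X$ uniform on $[0,1)$, divides this interval into $B$ equal cells, and gives the cells independent hidden parameters. Every realization of the parameters defines a fixed pair $(P,G)$. The worst-case risk is at least the average risk over realizations. We may take $B$ as large as we wish.

**Lemma B.2 (Approximation floor).** Fix two moduli and $A\le1$. Over pairs with these moduli and $\operatorname{MSCE}(0)\le A$, every procedure with finitely many trusted pairs has worst-case risk at least $cA$, even if it knows $G$.

*Proof.* Let $G_x$ put masses $\tau$ and $1-\tau$ uniformly on $(-1,0]$ and $(0,1]$. Give each cell a random sign, and let $F_x$ have masses $\tau\pm a$ and $1-\tau\mp a$ on the same intervals, where $a=c_0\sqrt A$. The likelihood ratio lies in $[2/3,3/2]$, so (1) holds. Also $\operatorname{MSCE}(0)=a^2\le A$.

If the test cell contains no trusted input, its sign is independent of the output $t$. Averaged over that sign, the squared error is
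$$\{G_x(t)-\tau\}^2+a^2(1-|t|)_+^2\ge a^2/4 .$$
Let $B\to\infty$. ∎

*Proof of Theorem 3.2.* **Construction.** Let $J=\lfloor\log_2M\rfloor$, so that $d\le3J$. Group the cells into $J$ equal blocks. For $\theta\in\{0,1\}^J$, let $q_\theta$ equal $\theta_j$ on block $j$. These thresholds form the library.

Put $b=b_N$, $\omega=\varphi_+(b)$, $h=\varphi_-(\omega)$, and
$$p=\varepsilon/b,\qquad u=c_0b,\qquad w_0=c_0\max(b,\omega/4),\qquad g=\max(w_0,c_0h/16).$$
Then $u\le w_0\le g\le c_0$, and (6) gives
$$w_0\le\max\{u,\varphi_+(u)/4\},\qquad g\le\max\{w_0,\varphi_-(w_0)/4\}.\tag{15}$$

Each cell is *marked* with probability $p$. An unmarked cell has $\Delta=w=0$. A marked cell has $w=w_0$. It is *heavy*, with $\Delta=g$, with probability $u/g$, and otherwise it has $\Delta=u$. The mean of $\Delta$ over marked cells is $\bar u\in[u,2u]$. Put $\mu=p\bar u\le2c_0\varepsilon$ and $\beta=\min(\sqrt A,\mu/2)$.

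All laws are uniform within each of three intervals. In block $j$, their masses are as follows.

| | $(-1,0]$ | $(0,1]$ | $(1,2]$ |
|---|---|---|---|
| $F_x$ if $\theta_j=0$ | $\tau-\beta$ | $\Delta$ | $1-\tau+\beta-\Delta$ |
| $F_x$ if $\theta_j=1$ | $\tau+\beta-\Delta$ | $\Delta$ | $1-\tau-\beta$ |
| $G_x$ | $(1-w)\tau$ | $w$ | $(1-w)(1-\tau)$ |

The CDFs are $1$-Lipschitz, and $\operatorname{MSCE}(q_\theta)=\beta^2\le A$.

On the outer intervals, the likelihood ratio lies in $[2/3,3/2]$. In a marked cell, a subinterval of $(0,1]$ of length $\lambda$ has true mass $\lambda\Delta$ and synthetic mass $\lambda w_0$. By (6) and (15),
$$\lambda w_0\le\max\{\lambda\Delta,\varphi_+(\lambda\Delta)/4\},\qquad \lambda\Delta\le\max\{\lambda w_0,\varphi_-(\lambda w_0)/4\}.$$
Adding the outer and middle parts of any interval and applying (7) proves (1).

**Information in the trusted scores.** Condition on the trusted inputs lying in distinct cells. This event does not depend on $\theta$ or the hidden parameters, and its probability is at least $1-n^2/B$. Let $\mathbb P_\theta$ be the resulting law of the transcript, averaged over hidden parameters. The transcript consists of the random seed, the trusted pairs, the queries and their answers. Let $\theta^j$ be $\theta$ with coordinate $j$ flipped. We bound $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^j})$ by the chain rule.

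A trusted score in block $j$ has the law in the table with $\Delta$ replaced by $\mu$. Flipping $\theta_j$ moves mass $\mu-2\beta\le2c_0\sqrt{d/n}$ between the outer intervals, each of which has mass at least $\alpha_0/2$. Bounding KL by $\chi^2$, this score contributes at most $16c_0^2d/(\alpha_0n)$.

**Information in the queries.** Call an answer in $(0,1]$ a *hit*. Given whether an answer is a hit, its law is fixed. The probability of a hit is $w_0$ times the posterior probability that the queried cell is marked. The likelihood factors over cells even when queries are adaptive, because each query location is a function of the past.

This posterior probability can depend on $\theta_j$ only if the cell lies in block $j$, contains a trusted input whose score is outside $(0,1]$, and has produced no hit. After $r$ misses in such a cell, it equals
$$\frac{p(1-w_0)^r\varrho_\theta}{p(1-w_0)^r\varrho_\theta+1-p}.$$
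Here $\varrho_\theta$ is the likelihood ratio of the trusted score for a marked against an unmarked cell. The table shows that $\varrho_\theta\in[1-\gamma,1]$, where $\gamma=2u/\alpha_0\le1/5$.

Under both $\theta$ and $\theta^j$, the hit probability therefore lies in $[(1-\gamma)y,y]$ for a common $y\le pw_0$. By the $\chi^2$ bound, the query contributes at most
$$2\gamma^2pw_0\le8c_0^3\,\varepsilon b\omega/\alpha_0^2 .$$
If $b=\varepsilon$, then $p=1$ and queries contribute nothing. If $b>\varepsilon$, the definition of $b_N$ and continuity give $N\varepsilon b\omega\le d$.

Each trusted score and each query contributes only for its own block. Consequently,
$$\sum_{j\le J}\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^j})\le\left(\frac{16c_0^2}{\alpha_0}+\frac{8c_0^3}{\alpha_0^2}\right)d\le0.3J .$$
By Pinsker's and Jensen's inequalities, the total variation distance averaged over $j$ is at most $1/2$. Any guess of $\theta_j$ from the transcript thus errs with probability at least $1/4$, on average over uniform $\theta$ and $j$.

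**From testing to coverage.** For a test input in block $j$, consider the threshold that the procedure outputs when told that $G_X$ is the marked law. Guess $\theta_j=1$ if this threshold is at least $1/2$, and guess $0$ otherwise. If the guess is wrong and the test cell is heavy, then $|F_X(\hat t)-F_X(q_\theta(X))|\ge g/2$.

Except with probability $(n+N)/B$, the test cell does not appear in the transcript. It is then heavy with conditional probability $pu/g$. For large $B$, the average of $\{F_X(\hat t)-F_X(q_\theta(X))\}^2$ is therefore at least
$$\frac18\cdot\frac{pu}g\cdot\frac{g^2}4\ge c\,\varepsilon h .$$
This average is at most twice the average risk plus $2A$. So the worst-case risk $\mathcal R$ satisfies $\mathcal R+A\ge c\,\varepsilon h$. The library contains $q\equiv0$, so Lemma B.2 gives $A\le C\mathcal R$. Hence $\mathcal R\ge c\,\mathsf r(N)$. ∎

### B.5 Consequences of the minimax law

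*Proof of Corollaries 3.3–3.5 and Table 1.* If both moduli vanish at $0+$, so does their composition. Conversely, $\varphi_-\{\varphi_+(\varepsilon)\}\ge\max\{\varphi_+(\varepsilon),\varphi_-(\varepsilon)\}$. With (4), this proves Corollary 3.3.

For $\varphi_\pm(u)=\min(1,\Gamma u)$, condition (1) is equivalent to the likelihood-ratio bound on the score laws. Put $b'=\max\{\varepsilon,\sqrt{d/(\Gamma N\varepsilon)}\}$. If $\Gamma b'\le1$, then $b_N=b'$. Otherwise $\varphi_+(b_N)=1$. In both cases $\mathsf r(N)=\varepsilon\min(1,\Gamma^2b')$, which proves Corollary 3.4. Corollary 3.5 is the case of $n+N$ trusted pairs and no queries.

In Table 1, the $\chi^2$ modulus follows from the Cauchy–Schwarz inequality. The Gaussian modulus follows from the Neyman–Pearson lemma, and it equals $u^{1-o(1)}$ as $u\to0$. The other rows are immediate. ∎

### B.6 Calibration by synthetic ranks

*Proof of Theorem 3.6.* Condition on $q=\hat q$. The calibration and test values of $R$ are i.i.d., and their CDF $F_R$ is continuous because of $U$. Moreover, $R\le r$ if and only if $S\le t_{\lfloor r+U\rfloor}$. Exchangeability proves the coverage statement.

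If $k>m$, then $m<1/\alpha_0$ and $\varepsilon^2\ge\alpha_0$, so the risk bound is trivial. If $\operatorname{MSCE}(q)>\alpha_0^2/8$, the conditional risk is at most $C\operatorname{MSCE}(q)$. In the remaining case, the set $\mathcal X_0=\{|e_q|\le\alpha_0/2\}$ has probability at least $1/2$.

For an integer $j$, put $D_j=|F_X(t_j)-F_X(t_0)|$ and $y_j=\min\{1,|j|/(\ell+1)\}$. We claim that
$$\mathbb E[D_j^2\mid X]\le2\varphi_-(y_j)\,\mathbb E[D_j\mid X],\tag{16}$$
$$y_j\le(3/\alpha_0)\,\mathbb E[\varphi_+(D_j)\mid X]\quad\text{on }\mathcal X_0.\tag{17}$$
Both are trivial for $j=0$. We prove them for $j\ge1$, fixing $x$ and dropping it from the notation. The proof for negative $j$ is the mirror image, with intervals closed at $t_0$.

**Proof of (16).** We may assume $j\le\ell$, since otherwise $\varphi_-(y_j)=1$. For $0\le z<1-F(t_0)$, let $s_z$ be the largest point with $F(s_z)=F(t_0)+z$. Then $D_j>z$ exactly when the number $i$ of draws in $(t_0,s_z]$ is less than $j$. On that event,
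$$D_j-z=F((s_z,t_j))\le\varphi_-\{G((s_z,t_j))\}.$$

Condition on which draws fall in $(t_0,s_z]$. The other $\ell-i$ draws are i.i.d. from $G$ conditioned on the complement of that interval. Add one more draw from this conditional law. Given the others, it falls in $(s_z,t_j)$ with probability at least $G((s_z,t_j))$. It falls there only if it exceeds $s_z$ and fewer than $j-i$ of the others lie above $s_z$ and at or below it. At most $j-i$ of the $\ell-i+1$ exchangeable draws can have this property. Hence the conditional mean of $G((s_z,t_j))$ is at most $(j-i)/(\ell-i+1)\le y_j$.

Jensen's inequality now gives $\mathbb E(D_j-z)_+\le\varphi_-(y_j)\Pr(D_j>z)$. Integrating over $z$ proves (16).

**Proof of (17).** Add one draw from $G$. Order the $\ell+1$ draws by listing first those above $t_0$ in increasing order and then the rest in increasing order, breaking ties at random. The added draw is among the first $j$ with probability $y_j$. In that case, either it lies in $(t_0,t_j]$ or $t_j=\infty$. Therefore
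$$y_j\le\mathbb E\varphi_+(D_j)+\Pr(t_j=\infty).$$
On $\mathcal X_0$, the event $t_j=\infty$ implies $\varphi_+(D_j)\ge D_j\ge\alpha_0/2$. This proves (17).

**The size of the correction.** Fix a real $r$ and let $j=\lfloor r+U\rfloor$. This index is independent of $X$ and the draws. It takes at most two adjacent values, which never have opposite signs. Hence
$$\mu_r:=\mathbb ED_j=|F_R(r)-F_R(0)|,\qquad F_R(0)=\tau+Pe_q .$$
By (17) and Jensen's inequality, $\mathbb Ey_j\le(6/\alpha_0)\varphi_+(\mu_r)$. Each possible value of $y_j$ exceeds its mean by at most $1/(\ell+1)$. Then (16), subadditivity and (6) give
$$\mathbb ED_j^2\le C\mu_r\left[\varphi_-\{\varphi_+(\mu_r)\}+\varphi_-\!\left(\tfrac1{\ell+1}\right)\right]\le C\Big(1+\frac{\mu_r^2}{\varepsilon^2}\Big)\,\varepsilon\left[\varphi_-\{\varphi_+(\varepsilon)\}+\varphi_-\!\left(\tfrac1{\ell+1}\right)\right].\tag{18}$$

Now take $r=\hat r$. The variable $F_R(\hat r)$ has the $\operatorname{Beta}(k,m+1-k)$ law, so $\mathbb E\{F_R(\hat r)-\tau\}^2\le1/m\le\varepsilon^2$. By (9), $|Pe_{\hat q}|\le\sqrt A+P\Delta\le C\Lambda\varepsilon$. Averaging over both samples gives $\mathbb E\mu_{\hat r}^2\le C\varepsilon^2$.

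The squared coverage error is at most $2e_q^2+2D_j^2$, and $\varepsilon\,\varphi_-\{\varphi_+(\varepsilon)\}\le\mathsf r(N/L^3)$. Equation (18) and Theorem 3.1 complete the proof. ∎

### B.7 The price of exact validity

*Proof of Theorem 3.7.* **Construction.** Put $\iota=1/(\ell+1)$ and $h_0=(\alpha_0/12)\varphi_-(\iota)$. Give each cell a hidden location $Z\sim\operatorname{Unif}(0,B)$. Let $E_Z$ be the law of $Z$ plus a standard exponential variable, and set $\nu_Z=(1-h_0)E_Z+h_0\operatorname{Unif}(Z,Z+\iota)$. For $0\le\beta\le2c_0$, define
$$G_x=\tau\operatorname{Unif}(-1,0)+(1-\tau)E_Z,\qquad F_x^\beta=(\tau-\beta)\operatorname{Unif}(-1,0)+(1-\tau+\beta)\nu_Z .$$
As measures, $G_x\le\frac32F_x^\beta$. Suppose an interval $I$ covers a fraction $\lambda$ of $(Z,Z+\iota)$. Then $F_x^\beta(I)\le\frac32G_x(I)+h_0\lambda$ and $G_x(I)\ge\alpha_0\lambda\iota/3$. By (6), $h_0\lambda\le\frac14\varphi_-\{G_x(I)\}$. Thus (7) gives (1). Also $\operatorname{MSCE}(0)=\beta^2$.

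Let $\Psi=\nu_Z((-\infty,\hat t\,])$ at the test input, and let $\mathbb E_\beta$ include the average over hidden locations.

**Validity forces an upward correction.** Since $F_X^\beta(\hat t)\le\tau-\beta+\Psi$, validity implies $\mathbb E_\beta\Psi\ge\beta$. Take
$$\beta_0=c_0\sqrt A,\qquad \beta_1=\beta_0+\eta,\qquad \eta=c_1(n'\log n')^{-1/2},$$
where $c_1$ is a sufficiently small constant depending on $\tau$.

The likelihood ratio of the whole experiment under $\beta_1$ against $\beta_0$, hidden locations included, depends only on the signs of the trusted scores. Its logarithm is a sum of $n'$ i.i.d. terms. Each has absolute value at most $2\eta/\alpha_0$ and, under $\beta_1$, mean at most $3\eta^2/\alpha_0$. For small $c_1$, the sum has mean at most $1/2$. By Hoeffding's inequality, it exceeds $1$ with probability at most
$$(n')^{-\alpha_0^2/(32c_1^2)}\le\eta/2 .$$
Therefore $\beta_1\le\mathbb E_{\beta_1}\Psi\le e\,\mathbb E_{\beta_0}\Psi+\eta/2$, which gives
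$$\mathbb E_{\beta_0}\Psi\ge c\{\sqrt A+(n'\log n')^{-1/2}\}.\tag{19}$$

**The correction cannot be spread thinly.** Work under $\beta_0$. Let $N'$ be the query budget before the test input is seen. Except with probability $(n'+N')/B$, the test cell has not appeared earlier. Suppose this is so, and let $\mathcal O$ be everything the procedure observes.

Let $\ell'\le\ell$ be the number of positive answers from the test cell, and let $z_{\max}$ be the minimum of $B$ and these answers. Given $\mathcal O$, the location $Z$ has density proportional to $e^{\ell'z}$ on $(0,z_{\max})$. Put $t'=\min(\hat t,z_{\max})$. Then $\Psi>0$ exactly when $Z<t'$, and $\Psi\ge h_0$ when $Z\le t'-\iota$.

If $t'\ge2$, the posterior mass of $(t'-2\iota,t'-\iota)$ is at least $e^{-1}$ times that of $(t'-\iota,t')$. Hence $\Pr(\Psi\ge h_0\mid\mathcal O)\ge\frac14\Pr(\Psi>0\mid\mathcal O)$. By the Cauchy–Schwarz inequality,
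$$\mathbb E[\Psi^2\mid\mathcal O]\ge\frac{\mathbb E[\Psi\mid\mathcal O]^2}{\Pr(\Psi>0\mid\mathcal O)}\ge\frac{h_0}4\,\mathbb E[\Psi\mid\mathcal O].$$
If $t'<2$, then $\Psi>0$ requires $Z<2$, an event of probability $2/B$. Altogether,
$$\mathbb E_{\beta_0}\Psi^2\ge\frac{h_0}4\left\{\mathbb E_{\beta_0}\Psi-\frac{n'+N'+2}B\right\}.\tag{20}$$

When $\Psi>0$, the coverage error equals $-\beta_0+(1-\tau+\beta_0)\Psi$. The worst-case risk $\mathcal R$ therefore satisfies $\alpha_0^2\,\mathbb E_{\beta_0}\Psi^2\le2\mathcal R+2A$. Lemma B.2 gives $A\le C\mathcal R$. Combining this with (19) and (20), and letting $B\to\infty$, proves the theorem. ∎

### B.8 Proofs of the additional statements

*Proof of Proposition A.1.* Repeat Section B.3 with $H$ restricted to the inputs where (1) holds. The right side of (14) gains the term $\delta$, so
$$H\le C\Lambda^2\varepsilon\omega+C\Lambda\sqrt{\varepsilon b\delta},\qquad P\Delta^2\le\delta+h\,P\Delta+hH/\omega .$$
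With equal moduli, (6) gives $h/\omega\le\omega/b$. Hence $(h/\omega)\sqrt{\varepsilon b\delta}\le\sqrt{\varepsilon h\delta}\le\varepsilon h+\delta$, and the claim follows. ∎

*Proof of Proposition A.2.* Here $w\in\{0,1\}$ and $k_0=2(L+1)$, so design $0$ has $W=w/2$. By (9), $PW^2\le Pw\le C\Gamma\Lambda\varepsilon$. Then (8) gives
$$P\Delta^2\le\Gamma P[w\Delta]\le C\Lambda^2(\Gamma\varepsilon)^{3/2}.$$
Finally, use $\operatorname{MSCE}(\hat q)\le2A+2P\Delta^2$ and $A\le\varepsilon^2$. ∎

*Proof of Proposition A.3.* Keep one threshold for each pattern of coverage indicators on the additional sample. Sauer's lemma leaves at most $(n+1)^v$ thresholds. We use the following bound of Blumer et al. (1989). Fix a set in a class of VC dimension $v$. With probability at least $1-\delta$, every set in the class that agrees with it on $n$ i.i.d. points differs from it on mass at most $C\{v\log(en)+\log(1/\delta)\}/n$.

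Apply this with $\delta=1/n$ to a threshold with MSCE at most $A$ and its representative. Their disagreement probability is $P\Delta$, which is at least $P\Delta^2$. The representative therefore has MSCE at most $2A+2P\Delta\le2A+Cv\log(en)/n$. ∎
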